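\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\NBR}{\mathit{NBR}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\LBR}{L_{\mathit{BR}}}
\newcommand{\E}{\mathbb{E}}

\title{The Best Local Scheduler for Games with a Unique Equilibrium in Every Subgame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local scheduler is a priority list that decides which player improves next. Apt and Simon showed that a suitable scheduler, when one exists, finds a Nash equilibrium in $O(k^n)$ steps, where $n$ players have at most $k$ strategies each. We ask how far this bound can be lowered by choosing the best local scheduler for the given game. We consider games with a unique pure Nash equilibrium in every subgame, in which all local schedulers terminate. If these games also have the finite improvement property (FIP) and $k$ is fixed, the best local scheduler takes $k^{(1+o(1))n/\log_k n}$ steps in the worst case, and we prove both the upper and the lower bound. Without the FIP, we show that there are games with two strategies per player in which, from almost every initial joint strategy, all $n!$ local schedulers take $2^{\Omega(n)}$ steps, although a set-based scheduler takes at most $n$.
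\end{abstract}

\section{Introduction}

\subsection{Background}

When players take turns to switch to better strategies, the order of the turns can decide whether they reach a Nash equilibrium, and how soon. Apt and Simon \cite{AS15} classified weakly acyclic games by the kind of \emph{scheduler} that is needed to enforce termination. A state-based scheduler sees the current joint strategy. A set-based one sees only which players can improve. A local one follows a fixed permutation of the players. For $n$ players with $k$ strategies these are specified by $k^n$, $2^n$ and $n$ entries, respectively.

It is shown in \cite{AS15} that if a game respects a scheduler, then a Nash equilibrium can be found in $O(k^n)$ steps. The same paper points to a result of \cite{KL13} on network creation games, where a well-chosen scheduler speeds up convergence. This raises the question of how much can be gained by choosing well among the simplest schedulers, the local ones.

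The question is of most interest when short improvement paths exist and all local schedulers terminate. Both conditions hold if every subgame has a unique Nash equilibrium. Such games were introduced in \cite{FJS13}, under the name \emph{unique subgame stability} (USS), and proved there to be weakly acyclic.

The better response graphs of USS games are known in optimization as unique sink orientations of cubes \cite{SW78,SW01} and grids \cite{GMR08}, and a local scheduler corresponds to the least-index rule of \cite{Mur74}. The following is known for two strategies. A permutation fixed in advance can take $2^n-1$ steps, on the cubes of \cite{KM72}, but another permutation takes at most $n$ steps on the same cube. In games with the finite improvement property (FIP), a random permutation takes $e^{O(\sqrt n)}$ expected steps from each given joint strategy \cite{Gar02}, and this is tight \cite{Mat94}. On the cyclic examples of \cite{Mor02}, which defeat the random choice of an improving player, every permutation takes $O(n^2)$ steps \cite{FFGL09}.

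More recently, lower bounds were obtained for random orderings in linear programs \cite{FHZ14}, for broad classes of ranking-based rules \cite{DLMM25}, and for all query algorithms on acyclic unique sink orientations \cite{Sink26}. These bounds concern rules that are fixed before the instance is. They do not apply to a permutation that is selected with full knowledge of the game.

\subsection{Our work}

We let the designer of the scheduler inspect the game and pick the best of the $n!$ permutations. We obtain two main results.

The first concerns USS games with the FIP and at most $k$ strategies per player, where $k\ge2$ is fixed. Each such game has a local scheduler that terminates within
\[
k^{(1+o(1))\,n/\log_k n}
\]
steps, from every joint strategy and whichever better responses the players select (Theorem~\ref{thm:upper}). This is optimal, including the constant $1$ in the exponent, even if the players have identical payoffs and always select best responses (Theorem~\ref{thm:lower}). So for these games the best local scheduler divides the exponent in the bound of \cite{AS15} by $\log_k n$, and asymptotically by no more. In particular, the $e^{O(\sqrt n)}$ bound of \cite{Gar02} cannot be achieved by one permutation from all initial joint strategies.

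The second result shows that the FIP is essential. There are USS games with two strategies per player in which, from all but an exponentially small fraction of the joint strategies, \emph{every} local scheduler takes $2^{\Omega(n)}$ steps (Theorem~\ref{thm:cyclic}). So here it does not even help to choose the permutation after seeing the initial joint strategy. In contrast, in USS games with two strategies per player $n$ steps suffice for a set-based scheduler and, under the FIP, for a local scheduler adapted to the initial joint strategy.

We build on several known ideas. The upper bound uses the hidden dimension from the analysis of the Random-Facet algorithm \cite{Kal92,MSW96,Gar02}; we use it to bound moments of order about $\log_k n$ instead of the expectation. The lower bounds use product and subcube replacement constructions in the style of \cite{SS04}, a counter in the style of \cite{KM72}, and the cyclic orientation of the three dimensional cube from \cite{SW78}. We do not claim that our games have short descriptions, or that they arise from linear programs or complementarity problems.

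\section{Preliminaries}

We consider finite strategic games $G=(S_1,\ldots,S_n,p_1,\ldots,p_n)$ with the set of players $N=\{1,\ldots,n\}$ and the set of joint strategies $S=S_1\times\cdots\times S_n$. All Nash equilibria are pure. We write $\NBR(s)$ for the set of players who do not play a best response in $s$.

In an \bfe{improvement step} one player changes his strategy and strictly increases his payoff. An \bfe{improvement path} is a maximal sequence of such steps. It is a \bfe{BR-improvement path} if each new strategy is a best response. A game has the \bfe{FIP} if all its improvement paths are finite \cite{MS96}. In that case a topological sorting yields an injective function $P:S\to\mathbb{R}$ that increases with each improvement step. We call it a \bfe{potential}.

We use the following notions from \cite{AS15}. A \bfe{state-based scheduler} assigns a player from $\NBR(s)$ to each $s$ that is not a Nash equilibrium. It is \bfe{set-based} if this player depends only on $\NBR(s)$. It is \bfe{local} if, for some permutation $\pi$ of $N$, it always selects the first member of $\NBR(s)$ in the list $\pi(1),\ldots,\pi(n)$. A path \bfe{respects} a scheduler if each step is made by the selected player, and a game \bfe{respects} it if all such improvement paths are finite.

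We identify a local scheduler with its permutation. Let $L(G,\pi)$ be the largest number of steps of an improvement path that respects $\pi$. Let $\LBR(G,\pi)$ be the same quantity for BR-improvement paths. Then $\LBR(G,\pi)\le L(G,\pi)$.

A \bfe{subgame} is obtained by replacing each $S_i$ by a non-empty subset. A game is a \bfe{USS game} if each subgame has exactly one Nash equilibrium. For $A\subseteq N$ and $s\in S$ the set
\[
F(A,s):=\{x\in S\mid x_i=s_i\text{ for all }i\notin A\}
\]
is called a \bfe{face}, and the members of $A$ are its \bfe{free players}. A face is a subgame. In a USS game we denote its Nash equilibrium by $\eq(A,s)$. If the game has a potential $P$, then $\eq(A,s)$ maximizes $P$ on $F(A,s)$, because the maximizer is an equilibrium of the face.

Throughout, $\delta_n:=\ln\ln n/\ln n$, and the constants in the asymptotic notation depend at most on $k$.

\section{Schedulers in USS games}

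Let $\sigma$ be an ordering of a set $A\subseteq N$. By a \bfe{$\sigma$-path} we mean a sequence of improvement steps, each made by the first player in $\sigma$ who does not play a best response, that continues as long as there is such a player. For $A=N$ these are the improvement paths that respect $\sigma$. For two strategies the next lemma is the standard termination argument for the least-index rule, see \cite{Mur74,FFGL09}.

\begin{lemma}\label{lem:term}
In a USS game, for each ordering $\sigma$ of a set $A$, every $\sigma$-path from $s$ is finite and ends in $\eq(A,s)$. In particular, a USS game respects every local scheduler.
\end{lemma}

\begin{proof}
A finite $\sigma$-path ends in an equilibrium of $F(A,s)$, so it is enough to prove finiteness. We use induction on $|A|$, the case $A=\emptyset$ being trivial.

Let $i$ be the last player in $\sigma$, and let $\sigma'$ be the ordering of $A':=A\setminus\{i\}$ that remains. The steps of $i$ cut a $\sigma$-path into \bfe{segments}, each of which is a $\sigma'$-path. By the induction hypothesis, a segment in which $i$ plays $a$ is finite and ends in $e^a:=\eq(A',(a,s_{-i}))$.

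Suppose that the path is infinite. Let $X$ be the set of strategies that $i$ plays in infinitely many segments. For each $a\in X$ player $i$ has a better response in $e^a$ that belongs to $X$. Restrict $i$ to $X$ in $F(A,s)$. An equilibrium of this subgame would be of the form $e^a$ with $a\in X$, so there is none. This is a contradiction.
\end{proof}

By a \bfe{prefix} of $\pi$ we mean a set $A_j:=\{\pi(1),\ldots,\pi(j)\}$, where $0\le j\le n$. By Lemma~\ref{lem:term}, each path from $s$ that respects $\pi$ visits $\eq(A_j,s)$, and only members of $A_j$ move before it does so.

The following two observations provide the benchmarks for our lower bounds. The first one restates facts from \cite{SW78,SW01}.

\begin{proposition}\label{prop:set}
In a USS game an improvement path with at most $n$ steps starts from each joint strategy. If each player has two strategies, then some set-based scheduler terminates within $n$ steps from each joint strategy.
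\end{proposition}

\begin{proof}
Let $s^*$ be the Nash equilibrium and let $s\ne s^*$. Then $s$ is not an equilibrium of the subgame with the strategy sets $\{s_i,s^*_i\}$. So some player $i$ improves by switching to $s^*_i$, and the first claim follows. With two strategies, selecting this player defines a state-based scheduler that terminates within $n$ steps.

This scheduler is set-based because $\NBR$ is injective. Indeed, for $B\subseteq N$ there are $2^{|B|}$ faces with the free players $N\setminus B$, and each contains exactly one $s$ with $\NBR(s)\subseteq B$. By induction on $|B|$, exactly one $s$ satisfies $\NBR(s)=B$.
\end{proof}

\begin{proposition}\label{prop:known}
Consider a USS game with the FIP in which each player has two strategies. For each joint strategy $s$ some local scheduler terminates within $n$ steps from $s$.
\end{proposition}

\begin{proof}
We show by induction on $|A|$ that each $A$ has an ordering $\sigma$ for which the $\sigma$-path from $s$ has at most $|A|$ steps. Let $A\neq\emptyset$ and $x:=\eq(A,s)$. If $s_i=x_i$ for some $i\in A$, then $\eq(A\setminus\{i\},s)=x$, and we put $i$ last.

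Otherwise let $y$ have the second largest potential in $F(A,s)$. Some $i\in A$ can improve in $y$, and his step must lead to $x$. Hence $y_i=s_i$ and $y=\eq(A\setminus\{i\},s)$. Putting $i$ last adds one step to the path given by the induction hypothesis.
\end{proof}

\section{An upper bound for games with the FIP}

In Proposition~\ref{prop:known} the scheduler depends on the initial joint strategy. We now look for one that serves all of them.

\begin{theorem}\label{thm:upper}
Fix $k\ge2$ and let $n$ be sufficiently large. Let $G$ be a USS game with the FIP for $n$ players, each with at most $k$ strategies. Then all but a fraction $e^{-n/\ln n}$ of the permutations $\pi$ satisfy
\[
L(G,\pi)\le k^{(1+O(\delta_n))\,n/\log_k n}.
\]
\end{theorem}

\begin{proof}
We bound a high moment of the path length under a random permutation, and then sum over the initial joint strategies.

Fix a potential $P$ and real numbers $q\ge1$ and $\lambda>0$. Let $V(A,s)$ be the largest number of joint strategies on a $\sigma$-path from $s$, where $\sigma$ is a uniformly random ordering of $A$. For a non-negative random variable $Y$ put $\|Y\|:=(\E\,Y^q)^{1/q}$. Let
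\[
H(A,s):=\{(j,x_j)\mid j\in A,\ x\in F(A,s),\ P(x)\ge P(s)\}
\]
and $h(A,s):=|H(A,s)|\le kn$. Finally, define $C_0:=1$ and
\[
C_m^q:=C_{m-1}^q\Bigl(1+\frac{k^{q+1}}{\lambda m}\Bigr).
\]

\begin{claim}\label{cl:moment}
For all $A$ and $s$ we have $\|V(A,s)\|\le C_{|A|}\,e^{\lambda h(A,s)}$.
\end{claim}

\begin{proof}
We use induction on $m:=|A|$. For $m=0$ both sides equal $1$. Let $m>0$ and $h:=h(A,s)$. For $j\in A$ put $M_j:=P(\eq(A\setminus\{j\},s))$. This is the largest potential of an $x\in F(A,s)$ with $x_j=s_j$. Enumerate $A$ as $i_1,\ldots,i_m$ so that $M_{i_1}\le\cdots\le M_{i_m}$.

Condition on the event that $i:=i_r$ is last in $\sigma$. The ordering of $A':=A\setminus\{i\}$ is still uniformly random. Cut a $\sigma$-path from $s$ into segments, as in the proof of Lemma~\ref{lem:term}. A segment in which $i$ plays $a$ ends in $e^a$. Since $P$ increases, there is at most one segment for each $a$. The first segment starts in $s$ and ends with the potential $M_i$. So a later segment, in which $i$ plays $b\ne s_i$, starts in an element of
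\[
U_b:=\{x\mid x=(b,e^a_{-i})\text{ for some }a\in S_i,\ P(x)>M_i\}.
\]
The set $U_b$ has at most $k$ elements and does not depend on the ordering of $A'$. With $\max\emptyset:=0$ we obtain
\begin{equation}\label{eq:rec}
V(A,s)\le V(A',s)+\sum_{b\ne s_i}\ \max_{x\in U_b}V(A',x).
\end{equation}

We have $H(A',s)\subseteq H(A,s)$. For $x\in U_b$ also $H(A',x)\subseteq H(A,s)$, since $F(A',x)\subseteq F(A,s)$ and $P(x)>P(s)$. Moreover, the $r$ pairs $(j,s_j)$ with $j\in\{i_1,\ldots,i_r\}$ belong to $H(A,s)$, but not to $H(A',x)$, since $P(x)>M_i\ge M_j$. Hence $h(A',x)\le h-r$.

The $q$th power of a maximum is at most the sum of the $q$th powers. So by the induction hypothesis each maximum in (\ref{eq:rec}) has norm at most $k^{1/q}C_{m-1}e^{\lambda(h-r)}$. By Minkowski's inequality the conditional norm of $V(A,s)$ is at most
\[
C_{m-1}\,e^{\lambda h}\,(1+\beta e^{-\lambda r}),\qquad\text{where }\beta:=(k-1)k^{1/q}.
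\]
For $0\le z\le1$ convexity gives $(1+\beta z)^q\le1+z(1+\beta)^q\le1+zk^{q+1}$. As $r$ is uniform on $\{1,\ldots,m\}$ and $\sum_{r\ge1}e^{-\lambda r}\le1/\lambda$, we conclude that
\[
\E\,V(A,s)^q\le C_{m-1}^q\,e^{q\lambda h}\Bigl(1+\frac{k^{q+1}}{\lambda m}\Bigr)=C_m^q\,e^{q\lambda h}.\qedhere
\]
\end{proof}

Now take $q:=\log_k(n/\ln^4n)$ and $\lambda:=1/\ln^2n$. By Claim~\ref{cl:moment}, for every $s$,
\[
\E\,V(N,s)^q\le\exp\Bigl(q\lambda kn+\frac{k^{q+1}(1+\ln n)}{\lambda}\Bigr)=e^{O(n/\ln n)}.
\]
Summing over $s$ gives $\E\,L(G,\pi)^q\le k^ne^{O(n/\ln n)}$. By Markov's inequality, all but a fraction $e^{-n/\ln n}$ of the permutations satisfy $L(G,\pi)^q\le k^{n+O(n/\ln n)}$. Since $q=(1-O(\delta_n))\log_kn$, the theorem follows.
\end{proof}

\section{Combining games}

Both lower bounds place many small games inside one large game. We use a version of the subcube replacement of \cite{SS04}.

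Let each player have the strategies $0,\ldots,k-1$. Take a family of pairwise disjoint faces, called \bfe{cells}. For each cell $Q$, with the set of free players $B_Q$, take a game $G_Q$ for the players in $B_Q$, with the payoff functions $p^Q_i$. The \bfe{combined game} is defined by
\[
p_i(s):=\begin{cases}
p^Q_i\bigl((s_j)_{j\in B_Q}\bigr)&\text{if $s$ lies in a cell $Q$ and $i\in B_Q$,}\\
-s_i&\text{otherwise.}
\end{cases}
\]
Which of the two cases applies does not depend on $s_i$. So the free players of the current cell play $G_Q$, and all other players prefer lower strategies. In particular, the improvement steps that leave a joint strategy outside $Q$ do not depend on $G_Q$.

\begin{lemma}\label{lem:comb}
Suppose that each $G_Q$ is a USS game.
\begin{enumerate}
\item[(i)] The combined game is a USS game. Given a subgame, let $c$ consist of the least strategy of each player in it. If $c$ lies in no cell, then $c$ is the equilibrium of the subgame. If $c$ lies in a cell, then the equilibrium lies in the same cell.
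\item[(ii)] Suppose also that each $G_Q$ has the FIP, and that the coordinatewise inequality $y\le x$ never holds for $x$ and $y$ from different cells. Then the combined game has the FIP.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let $x$ be an equilibrium of the subgame. If $x$ lies in no cell, then $x=c$. If $x$ lies in a cell $Q$, then $x$ agrees with $c$ outside $B_Q$, so $c\in Q$.

Thus if $c$ lies in no cell, it is the only candidate, and it is an equilibrium. If $c\in Q$, all equilibria lie in $Q$. They are then the joint strategies that agree with $c$ outside $B_Q$ and form on $B_Q$ an equilibrium of the corresponding subgame of $G_Q$. There is exactly one such joint strategy.

$(ii)$ Call a step internal if it is made in a cell by one of its free players. Every other improvement step lowers a strategy. So an infinite improvement path has infinitely many internal steps.

Consider two successive internal steps, the first ending in $x\in Q$ and the second starting in $y\in Q'$. Then $y\le x$, so $Q'=Q$. If there were steps between them, the first of these would lower the strategy of a player outside $B_Q$, and $y$ would not lie in $Q$. So from some point on the path is an infinite improvement path of one game $G_Q$, which is impossible.
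\end{proof}

\section{A matching lower bound}

Let $K:=k-1$. We need a game in which best responses run through $k^d$ values of a counter. A best response may skip strategies, so we first show how a second player can slow a player down.

\begin{example}\label{ex:pair}
A \emph{leader} chooses $x$ and a \emph{follower} chooses $y$, both from $\{0,\ldots,K\}$. Each receives
\[
g(x,y):=2k\min(2x,2y+1)-\max(2x,2y+1).
\]
For fixed $y$ this payoff increases in $x$ for $x\le y$, decreases in $x$ for $x>y$, and is larger on the second range than on the first. So the leader's best response within a set $X$ is the least element of $X$ above $y$, or $\max X$ if there is none. In the same way, the follower's best response within $Y$ is the least element of $Y$ that is at least $x$, or $\max Y$ if there is none.

Consider an equilibrium $(x,y)$ of the subgame $X\times Y$. If $x>y$, then $y=\max Y$ and $x$ is the least element of $X$ above $\max Y$. This pair exists, and is an equilibrium, iff $\max X>\max Y$. If $x\le y$, then $x=\max X$ and $y$ is the least element of $Y$ that is at least $\max X$. This pair exists, and is an equilibrium, iff $\max X\le\max Y$. So this is a USS game.

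In the full game the follower's best response is $x$, and the leader's is $\min(y+1,K)$.
\end{example}

The \bfe{counter game} $D_d$ has $d$ leaders, with strategies $x_1,\ldots,x_d$, and $d$ followers, with strategies $y_1,\ldots,y_d$. Both players of the $j$th pair receive $g(x_j,y_j)$ if $x_{j+1}+\cdots+x_d$ is even, and $g(K-x_j,K-y_j)$ if it is odd.

\begin{lemma}\label{lem:counter}
$D_d$ is a USS game with the FIP. If a permutation lists first the followers, in any order, and then the leaders $1,\ldots,d$, then some BR-improvement path that respects it has at least $k^d-1$ steps.
\end{lemma}

\begin{proof}
The payoff of a pair does not depend on the pairs with smaller indices. So by Example~\ref{ex:pair} the equilibrium strategies in a subgame are uniquely determined for the pairs $d,d-1,\ldots,1$ in turn. For the same reason each improvement step increases lexicographically the vector of payoffs of the pairs $d,\ldots,1$. This gives the FIP.

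Call $K$ the target of leader $j$ if $x_{j+1}+\cdots+x_d$ is even, and call $0$ his target otherwise. Suppose that $y_j=x_j$ for all $j$. Then the followers play best responses, and the scheduler selects the first leader who is not at his target. His best response is to move one unit towards it. Next his follower is selected and copies him, which restores the assumption. So it suffices to count the moves of the leaders.

For a parity $\varepsilon$, let $z_j(\varepsilon)$ be the unique value of $(x_1,\ldots,x_j)$ in which the leaders $1,\ldots,j$ are at their targets when $x_{j+1}+\cdots+x_d\equiv\varepsilon\pmod 2$. We claim that if this sum has parity $\varepsilon$ and these leaders start in $z_j(\varepsilon+1)$, then they make $k^j-1$ moves and end in $z_j(\varepsilon)$.

This is trivial for $j=0$. For $j>0$ leader $j$ starts at distance $K$ from his target. The earlier leaders start in $z_{j-1}(\varepsilon+1+x_j)$, while the parity they face is $\varepsilon+x_j$. By induction they make $k^{j-1}-1$ moves and reach their targets. Each of the $K$ moves of leader $j$ reverses the parity they face, and so is followed by another $k^{j-1}-1$ moves. The total is $k(k^{j-1}-1)+K=k^j-1$. Now take $j=d$ and start in $z_d(1)$.
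\end{proof}

We now give each local scheduler a copy of the counter that is tailored to it. Only the order of the leaders matters, so about $n^d$ copies suffice.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$. For all sufficiently large $n$ there is a USS game $G$ with the FIP for $n$ players, each with $k$ strategies, such that every permutation $\pi$ satisfies
\[
\LBR(G,\pi)\ge k^{(1-O(\delta_n))\,n/\log_kn}.
\]
All players can be given the same payoff function.
\end{theorem}

\begin{proof}
Let $d\le n/\log_kn$ be a positive integer, to be fixed below, and let $R:=4kd$. A \emph{label} consists of a set of $d$ players and a list of $d$ further distinct players. There are at most $\binom nd n^d$ labels.

At least $k^n/(kn)$ elements of $\{0,\ldots,K\}^n$ have the same sum of coordinates. At most $\binom nRk^R$ elements lie within Hamming distance $R$ of a given one. So we can greedily choose a set $Z$ of elements with the same sum, with pairwise distances greater than $R$, such that
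\[
|Z|\ge\frac{k^n}{kn\binom nRk^R}.
\]
Since $d,R=O(n/\ln n)$, the bound $\binom nR\le(en/R)^R$ shows that $\binom nd$ and the above denominator are both at most $k^{O(n\delta_n)}$. Hence $|Z|\ge\binom ndn^d$ for
\[
d:=\bigl\lfloor(1-C\delta_n)\,n/\log_kn\bigr\rfloor,
\]
where $C$ is a sufficiently large constant.

Assign distinct elements of $Z$ to the labels. For a label with the element $z$, let $B$ consist of its $2d$ players, and make $F(B,z)$ a cell. Its game is $D_d$, in which the leaders are the listed players, in the listed order, and the followers are the other $d$ players, paired with them arbitrarily.

Take distinct $z,z'\in Z$. Suppose that $z$ is larger than $z'$ in $u$ coordinates and smaller in $u'$ coordinates. The sums are equal, so $u'\le Ku$. Hence $ku\ge u+u'>R$, that is, $u>4d$. So $z_i>z'_i$ for some player $i$ who is free in neither of the two cells. Consequently no element of the cell of $z$ is coordinatewise at most an element of the cell of $z'$. In particular the cells are disjoint. By Lemmas~\ref{lem:comb} and~\ref{lem:counter} the combined game $G$ is a USS game with the FIP.

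Given $\pi$, consider the label formed by the set $\{\pi(1),\ldots,\pi(d)\}$ and the list $\pi(d+1),\ldots,\pi(2d)$. The free players of its cell precede all other players in $\pi$. So the path of Lemma~\ref{lem:counter}, placed in this cell, is an initial part of a BR-improvement path of $G$ that respects $\pi$. Thus $\LBR(G,\pi)\ge k^d-1$.

Finally, in a USS game a player is never indifferent between two strategies against the same strategies of his opponents. So replacing each payoff function by a potential of $G$ changes neither the improvement steps nor the best responses.
\end{proof}

\section{Three team games}

We now drop the FIP. From here on each player has the strategies $0$ and $1$, and we identify a joint strategy with the set of players who play $1$. In this section we fix a permutation $\pi$, with the prefixes $A_j$. Exactly one improvement path from $x$ respects $\pi$. We call it the \bfe{run} from $x$. Let $\len(x,j)$ be the number of steps it takes to reach $\eq(A_j,x)$. This number is non-decreasing in $j$.

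Partition the players into \bfe{teams} $N_0,N_1,N_2$, with indices taken modulo $3$. Team $t$ is \bfe{active} in $x$ if $|x\cap N_{t-1}|$ is odd and $|x\cap N_{t+1}|$ is even. Inspecting the eight triples of parities gives the following properties.
\begin{description}
\item[(T1)] Exactly one team is active, unless the three parities are equal, in which case none is. So if two joint strategies differ in one player, at least one of them has an active team.
\item[(T2)] Whether team $t$ is active does not depend on its own members. If it is active, then a switch of any one player outside $N_t$ makes it inactive.
\end{description}
Hence the faces $F(N_t,x)$, where team $t$ is active in $x$, form a family of disjoint cells. We call $F(N_t,x)$ a cell of team $t$. A \bfe{three team game} is a combined game on these cells in which each $G_Q$ is a USS game. By Lemma~\ref{lem:comb}$(i)$ it is a USS game. Together with Lemma~\ref{lem:term} we also get:
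\begin{description}
\item[(T3)] If $x\setminus A_j$ lies in a cell, then $\eq(A_j,x)$ lies in the same cell. So the run from $x$ visits this cell.
\end{description}
The game is \bfe{plain} if $p_i^Q(x)=x_i$ in each cell. So in the plain game the members of the active team prefer $1$ and all other players prefer $0$. With one player per team this is the cyclic cube of \cite{SW78}.

The first lemma shows that the plain game is slow when the teams are well mixed in $\pi$. An \bfe{interval} is a set of players who are consecutive in $\pi$. It is \bfe{rich} for $s$ if it contains at least two members of $s\cap N_t$ for each $t$.

\begin{lemma}\label{lem:plain}
In a plain three team game, if $A_m$ contains $r\ge1$ disjoint intervals that are rich for $s$, then $\len(s,m)\ge2^{r-1}$.
\end{lemma}

\begin{proof}
Call $x$ \emph{loaded at level $j$} if $x\cap A_j=N_t\cap A_j$ for some team $t$ that is inactive in $x$. Then $x$ is also loaded at all lower levels. Call $j$ an \emph{exit} of $x$ if some team is active in $x\setminus A_{j-1}$ and inactive in $x\setminus A_j$.

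\begin{claim}\label{cl:exit}
If $j$ is an exit of $x$, then for some $x'$ that is loaded at level $j-1$,
\[
\len(x,j)\ge\len(x,j-1)+1+\len(x',j-1).
\]
\end{claim}

\begin{proof}
Let $u$ be the team in question. By (T2), $\pi(j)\in x\setminus N_u$. After $\len(x,j-1)$ steps the run is in
\[
\eq(A_{j-1},x)=(x\setminus A_{j-1})\cup(N_u\cap A_{j-1}).
\]
Here team $u$ is active, so $\pi(j)$ prefers $0$ and moves next. This leads to $x':=(x\setminus A_j)\cup(N_u\cap A_{j-1})$, in which $u$ is inactive. So $x'$ is loaded at level $j-1$. The next $\len(x',j-1)$ steps are made by members of $A_{j-1}$. All the steps counted are thus made by members of $A_j$, so they precede the arrival in $\eq(A_j,x)$.
\end{proof}

Let $I_1,\ldots,I_r$ be the rich intervals, in the order of $\pi$. Let $a_\rho$ be the last position in $I_\rho$, and let $a_0:=0$.

\begin{claim}\label{cl:double}
If $x$ is loaded at level $a_\rho$, then $\len(x,a_\rho)\ge2^\rho-1$.
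\end{claim}

\begin{proof}
This is trivial for $\rho=0$. Let $\rho>0$, let $t$ be the team for which $x$ is loaded, and let $j<j'$ be the positions of the first two members of $N_t$ in $I_\rho$. The joint strategies $x\setminus A_{j-1}$ and $x\setminus A_j=x\setminus A_{j'-1}$ differ from $x$ only in members of $N_t$, so $t$ is inactive in both. By (T1) another team is active in one of them. By (T2), $j$ or $j'$ is then an exit of $x$.

Apply Claim~\ref{cl:exit} to this exit. Both $x$ and $x'$ are loaded at level $a_{\rho-1}$, so by induction $\len(x,a_\rho)\ge2(2^{\rho-1}-1)+1$.
\end{proof}

Finally, consider the sets $s\setminus A_j$ as $j$ passes through $I_r$. By (T1) some team $u$ is active just before or just after the first member of $s\cap I_r$ is removed. Since $I_r$ is rich, a member of $s\cap I_r$ outside $N_u$ is removed subsequently. By (T2) the first such removal is an exit of $s$. Claim~\ref{cl:exit} yields an $x'$ that is loaded at level $a_{r-1}$, and Claim~\ref{cl:double} gives $\len(s,m)\ge1+(2^{r-1}-1)$.
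\end{proof}

A scheduler can escape Lemma~\ref{lem:plain} by listing the teams one after another. The next lemma holds for every permutation. It shows that the run must visit many cells, and that it cannot leave them early. Given a prefix $A$, call a cell of team $u$ \bfe{quiet} for $A$ if all members of $A\setminus N_u$ play $0$ in it. These players play best responses throughout the cell. So a run that enters a quiet cell stays in it until all members of $A$ play best responses.

\begin{lemma}\label{lem:many}
Consider a three team game in which, in each $G_Q$, the strategy $1$ is strictly dominant for all but at most $w$ players. Let $A$ be a prefix, $t$ a team and $s$ a joint strategy with $|(s\cap N_t)\setminus A|\ge\ell$. Then the run from $s$ visits at least $(\ell-w)/4$ distinct cells that are quiet for $A$ and belong to teams other than $t$.
\end{lemma}

\begin{proof}
Call a cell \emph{useful} if it is quiet for $A$ and belongs to a team other than $t$.

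\begin{claim}\label{cl:chain}
Let $x$ lie on the run from $s$ and let $|A|\le j_0\le j_1\le n$. Suppose that $t$ is inactive in $x\setminus A_j$ whenever $j_0\le j\le j_1$. Then the run visits at least $\frac12|x\cap N_t\cap(A_{j_1}\setminus A_{j_0})|$ useful cells.
\end{claim}

\begin{proof}
Take $j$ with $j_0<j\le j_1$ and $\pi(j)\in x\cap N_t$. By (T1) one of $x\setminus A_{j-1}$ and $x\setminus A_j$ lies in a cell. This cell does not belong to team $t$, and it is quiet because both sets are disjoint from $A$. By (T3) it is visited by the run from $x$, which is a part of the run from $s$.

The number of members of $N_t$ who play $1$ is constant on such a cell. It equals $v_j$ or $v_j+1$, where $v_j:=|(x\cap N_t)\setminus A_j|$. The numbers $v_j$ are distinct for the considered $j$, so each cell is obtained at most twice.
\end{proof}

Let $Z:=(s\cap N_t)\setminus A$. If $t$ is inactive in $s\setminus A_j$ for all $j\ge|A|$, then Claim~\ref{cl:chain} with $x=s$, $j_0=|A|$ and $j_1=n$ yields $|Z|/2$ useful cells.

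Otherwise let $m\ge|A|$ be largest such that $t$ is active in $s\setminus A_m$. No team is active in $\emptyset$, so $m<n$. By (T2), $i:=\pi(m+1)$ belongs to $s\setminus N_t$. Claim~\ref{cl:chain} with $x=s$, $j_0=m+1$ and $j_1=n$ yields at least $\frac12|Z\setminus A_m|$ useful cells.

To account for the rest of $Z$, consider $y:=\eq(A_m,s)$. By (T3) team $t$ is active in $y$, and $y$ agrees with $s\setminus A_m$ outside $N_t$. By assumption $y$ contains all but at most $w$ members of $N_t\cap A_m$. In $y$ player $i$ prefers $0$ and moves next, so $x:=y\setminus\{i\}$ lies on the run. For $j\le m$ the set $x\setminus A_j$ agrees with $s\setminus A_{m+1}$ outside $N_t$, so $t$ is inactive in it. Claim~\ref{cl:chain} with this $x$, $j_0=|A|$ and $j_1=m$ yields at least $\frac12(|Z\cap A_m|-w)$ useful cells.

The larger of the two bounds is at least $(|Z|-w)/4$.
\end{proof}

\section{A lower bound for games without the FIP}

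We now put an independent random plain game in each cell of a three team game. By Lemma~\ref{lem:many} each run faces linearly many of these games. Each is unlikely to be easy, and there are too few permutations for one of them to be lucky every time.

\begin{theorem}\label{thm:cyclic}
There is a constant $c>0$ such that for all sufficiently large $n$ some USS game for $n$ players, each with two strategies, has the following property. For all but a fraction $2^{-cn}$ of the joint strategies $s$, and for every local scheduler, the improvement path from $s$ that respects this scheduler has at least $2^{cn}$ steps.
\end{theorem}

\begin{proof}
Split the players into teams of size $\lfloor n/3\rfloor$ or $\lceil n/3\rceil$. Put $\ell:=\lfloor n/15\rfloor$ and $w:=\lfloor\ell/2\rfloor$. For each cell $Q$, say of team $u$, choose independently of the other cells
\begin{itemize}
\item a uniformly random set $W\subseteq N_u$ of $w$ players, called the \emph{workers};
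\item for each worker $i$, independently and uniformly, one of three subteams and a bit $z_i$.
\end{itemize}
In $G_Q$ the workers play among themselves the plain three team game given by the subteams, where the strategy $x_i$ of worker $i$ is read as $x_i+z_i$ modulo $2$. Each other member $i$ of $N_u$ receives $x_i$. Then $G_Q$ is a USS game. So for every outcome of the random choices we obtain a three team game $G$ that satisfies the assumption of Lemma~\ref{lem:many}.

\begin{claim}\label{cl:trial}
There are constants $\alpha,\gamma>0$ such that the following holds for large $n$. Fix a permutation $\pi$, a prefix $A$, a team $u$ with $|A\cap N_u|\ge\ell$, a cell $Q$ of team $u$ that is quiet for $A$, and $y\in Q$. With probability at least $1-e^{-\gamma n}$ over the choice of $G_Q$, the run from $y$ makes at least $2^{\alpha n}$ steps without leaving $Q$.
\end{claim}

\begin{proof}
As $Q$ is quiet, the run stays in it until all members of $A$ play best responses. In $Q$ the payoffs of the workers depend only on the workers, and a worker who moves is the first worker in $\pi$ who can improve. So the moves of the workers form the run of their plain game, under the order induced by $\pi$, at least until the equilibrium for the prefix $W\cap A$ is reached.

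The size of $W\cap A$ is hypergeometric with mean at least $w\ell/\lceil n/3\rceil=\Omega(n)$. By Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoe63}, it is at least half of its mean with probability $1-e^{-\Omega(n)}$.

Fix such a $W$. Cut $W\cap A$ into $\Omega(n)$ disjoint intervals of six workers in the induced order, ignoring a remainder. The subteams and the bits $y_i+z_i$ are independent and uniform. So each interval is rich for the initial joint strategy of the plain game with probability $90/6^6$, independently of the other intervals. By Hoeffding's inequality $\Omega(n)$ of them are rich, with probability $1-e^{-\Omega(n)}$. Now apply Lemma~\ref{lem:plain}.
\end{proof}

Call $s$ \emph{typical} if $|s\cap N_t|\ge2\ell$ for each team $t$. For a uniformly random $s$ the mean of $|s\cap N_t|$ is at least $n/6-1$, while $2\ell\le2n/15$. So all but a fraction $e^{-\Omega(n)}$ of the joint strategies are typical.

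Fix a typical $s$ and a permutation $\pi$. Let $A$ be the longest prefix such that some team $t$ has at least $\ell$ members in $s\setminus A$. By maximality each other team $u$ has fewer than $\ell$ members in $s\setminus A$, so $|A\cap N_u|\ge\ell$. Note that $A$ and $t$ do not depend on the random choices. As before, call a cell useful if it is quiet for $A$ and belongs to a team other than $t$. By Lemma~\ref{lem:many} the run from $s$ visits at least $\ell/8$ useful cells, whatever the random choices are.

Follow the run, and reveal the game of a cell when the run first enters it. The steps that leave joint strategies outside a cell do not depend on its game. So the games revealed so far determine the next new cell $Q$ and the point $y$ at which it is entered, and conditionally on them $G_Q$ has its original distribution. Say that a useful cell $Q$ \emph{fails} if the run from this $y$ makes fewer than $2^{\alpha n}$ steps within $Q$ before it leaves $Q$ or ends. This event is determined by $y$ and $G_Q$. By Claim~\ref{cl:trial} its conditional probability is at most $e^{-\gamma n}$.

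If the run from $s$ has fewer than $2^{\alpha n}$ steps, then the first $\lceil\ell/8\rceil$ useful cells that it visits all fail. This has probability at most
\[
e^{-\gamma n\ell/8}=e^{-\Omega(n^2)}.
\]
There are at most $2^n\,n!=e^{O(n\ln n)}$ pairs $(s,\pi)$. So for large $n$, with positive probability, the run has at least $2^{\alpha n}$ steps for all typical $s$ and all $\pi$ simultaneously. It remains to take $c$ small enough.
\end{proof}

Table~\ref{tab} collects the results for two strategies per player. Each entry is the number of steps taken by the best scheduler of the given type, in the worst game and from the worst initial joint strategy. The entries $n$ come from Propositions~\ref{prop:set} and~\ref{prop:known}, and are attained when each player has a strictly dominant strategy. The entries $2^{\Theta(n)}$ combine Theorem~\ref{thm:cyclic} with the fact that a terminating run cannot repeat a joint strategy. The constant $c$ given by our proof is small, and we leave the optimal base of this exponential open.

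\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
scheduler & USS games with the FIP & all USS games\\
\hline
set-based & $n$ & $n$\\
local, depending on the start & $n$ & $2^{\Theta(n)}$\\
local, the same for all starts & $2^{(1+o(1))n/\log_2n}$ & $2^{\Theta(n)}$\\
\hline
\end{tabular}
\caption{Steps taken by the best scheduler, for two strategies per player\label{tab}}
\end{table}

\end{document}
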